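# Exact minimax limits of relative error estimation for the single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiplicative single index model with bounded covariates and a link with two bounded derivatives. The errors satisfy only the centring condition of the least product relative error (LPRE) criterion and a bound $\rho$ on the conditional mean product relative error. The logarithm of the error need not be centred. We prove that the minimax excess prediction risk converges to $\rho^2/4$, not to zero. This limit is attained by an estimator that does not use $\rho$ and is consistent at every fixed distribution in the model. For randomized predictors of single index form, the limit approaches $(\rho+\rho^2/4)^2/(2+\rho)$ as the bound on the link grows, and the worst case of the LPRE minimizer is then at least twice as large. We also find the exact, positive limit of the minimax risk for the index when the link is increasing and steep enough and the covariates have the unit ball as support.

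## 1. Introduction

Predictions of a positive response are often judged by ratios. Chen et al. [1] added the errors relative to the response and to the predictor, and Chen et al. [2] multiplied them to obtain the LPRE criterion. Wang, Chen and Wu [3] applied this criterion to the model
$$
Y=\exp\{g(X^\top\beta)\}\,\varepsilon,\qquad \|\beta\|=1, \tag{1.1}
$$
and stated root-$n$ normality for the index $\beta$ and a uniform rate for the link $g$. Later estimators for this model appear in [4, 5].

The criterion itself calls for two assumptions: $E(\varepsilon-\varepsilon^{-1}\mid X)=0$, and a finite mean for the product relative error $(\varepsilon-1)^2/\varepsilon$. In the linear model with a bounded, nonsingular design, these give consistency [2]. Condition C5 of [3] also requires $E(\log\varepsilon\mid X)=0$, because the link is smoothed on the logarithmic scale. Under that requirement, least squares for $\log Y$ already estimates the same function. The natural improvement of [3] is therefore a theory that uses only the assumptions of the criterion.

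We determine how much such a theory can guarantee uniformly. Let the covariates lie in the unit ball, let the link and its first two derivatives be bounded by $B$, and let $E\{(\varepsilon-1)^2/\varepsilon\mid X\}\le\rho$.

- If $B\ge\log(1+\rho/2)$, every predictor has worst-case excess risk at least $\rho^2/4$ at every sample size. This constant is asymptotically attained.
- Every predictor of the form $\exp\{\hat g(x^\top\hat\beta)\}$, including that of [3], is worse by a factor exceeding two when $B$ is large. We find the exact constant as $B\to\infty$. The joint LPRE minimizer loses at least another factor of two in this limit.
- For links with slope at least $b\ge\sqrt2\log(1+\rho/2)$ and covariates with full support, the minimax squared error for $\beta$ tends to $2(p-1)\log^2(1+\rho/2)/(pb^2)$, where $p$ is the dimension of $X$.

That rare observations can conceal a mean goes back to Bahadur and Savage [6], and our lower bounds use their device. Rates under moments of order above one are known for means [7] and for regression [8]. At order one, the bound of [8] is an unspecified multiple of the mean absolute error. For squared loss, a bounded conditional second moment gives vanishing excess risk against linear predictors, provided one may predict outside that class [9]. Sharp gaps between estimators inside and outside a model are known in density estimation [10]. To our knowledge, the limits above are new, also in the relative error literature.

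Our estimator combines the median rule of probabilistic bisection [11], the balancing of bets in defensive forecasting [12], and a damped score in the spirit of Catoni [13]. Sign betting is used for misspecified regression in [14]. The constant for the index comes from the spherical form of Jung's theorem [15], of which we prove the case needed.

Section 2 gives the estimator and the theorems. Section 3 evaluates the constants, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodologies

Let $A$ be the closed unit ball of $\mathbb R^p$, $p\ge2$. Let $\mathcal F_B$ consist of the functions $f(x)=g(x^\top\beta)$ on $A$ with $\|\beta\|=1$, $g\in C^2[-1,1]$ and $|g|,|g'|,|g''|\le B$. For $\rho>0$ put
$$
\lambda=1+\rho/2,\qquad \ell=\log\lambda .
$$
The class $\mathcal P(B,\rho)$ consists of the laws of $(X,Y)$ with the following properties.

**M1.** $X$ has an arbitrary law $\mu$ on $A$, called the design, and $Y=e^{f(X)}\varepsilon$ with $f\in\mathcal F_B$ and $\varepsilon>0$.

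**M2.** $E(\varepsilon\mid X)=E(\varepsilon^{-1}\mid X)=:w(X)\le\lambda$.

Necessarily $w\ge1$, and the bound in M2 says that $E\{(\varepsilon-1)^2/\varepsilon\mid X\}\le\rho$. We observe $n$ independent copies of $(X,Y)$, and estimators may be randomized. The excess risk of the predictor $e^{h}$ is
$$
\mathcal E(h)=E\frac{(Y-e^{h(X)})^2}{Ye^{h(X)}}-E\frac{(\varepsilon-1)^2}{\varepsilon}
=2\int w\,\{\cosh(h-f)-1\}\,d\mu . \tag{2.1}
$$
Throughout, $C$ denotes a constant depending only on $B$.

### 2.1. A weighted median estimation procedure

By Jensen's inequality, $E(\log Y\mid X)$ is within $\ell$ of $f(X)$. However, this conditional mean need not be smooth or of single index form. Instead of estimating it, we seek a function that lies in the band $[f-\ell,f+\ell]$ without knowing $f$ or $\ell$.

Fix $\gamma,\delta\in(0,1/3]$. By the entropy bound of Kolmogorov and Tikhomirov [16] for the links, and a net of the sphere for the directions, there is a $\delta$-net $\mathcal F^\delta\subset\mathcal F_B$ in the supremum norm with
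$$
\log|\mathcal F^\delta|\le CH,\qquad H=\delta^{-1/2}+p\log(1/\delta).
$$
List all pairs $(f_k,a_k)$, $1\le k\le N$, with $f_k\in\mathcal F^\delta$ and $a_k\in\{j\delta:0\le j\le\lceil2B/\delta\rceil+1\}$. Then $\log N\le CH$. Define bands and a damped LPRE score by
$$
I_k(x)=[f_k(x)-a_k,\ f_k(x)+a_k],\qquad
\psi(u)=\frac{u-u^{-1}}{2+2\gamma(u+u^{-1}-2)} .
$$

**Algorithm.** Start from $\pi_1(k)=1/N$ and repeat Steps 1–3 for $t=1,\dots,n$.

*Step 1.* For each $x$, put mass $\pi_t(k)/2$ on each endpoint of $I_k(x)$. Let $m_t(x)$ be the smallest median of this distribution.

*Step 2.* Label endpoints above $m_t(x)$ with $+1$ and those below with $-1$. Give the endpoints equal to $m_t(x)$ the common label in $[-1,1]$ that makes the weighted sum of all labels zero. It exists because $m_t(x)$ is a median. Let $s_{t,k}(x)$ be the average of the two labels of band $k$.

*Step 3.* Set
$$
\pi_{t+1}(k)=\pi_t(k)\big\{1+\gamma\,s_{t,k}(X_t)\,\psi(Y_te^{-m_t(X_t)})\big\}.
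$$

The output $\hat h$ is $n^{-1}\sum_{t=1}^nm_t$, truncated to $[-B,B]$.

Since $\gamma|\psi|\le1/2$ and $\sum_k\pi_t(k)s_{t,k}=0$, each $\pi_t$ is a positive probability vector. The procedure uses neither $\rho$ nor $\mu$.

### 2.2. Main theorems

Let $\mathcal R_n=\inf_{\tilde h}\sup_{P\in\mathcal P(B,\rho)}E_P\,\mathcal E(\tilde h)$, where the infimum is over all estimators.

**Theorem 2.1.** *Let $B\ge\ell$ and $n\ge2$.*

*(i) We have*
$$
\frac{\rho^2}{4}\le\mathcal R_n\le\frac{\rho^2}{4}+C\lambda\Big(n^{-2/3}+\frac{p\log n}{n}\Big).
$$

*(ii) Let $Q$ be the law of $(X,e^{f_0(X)}\xi)$, with any design and $f_0\in\mathcal F_{B-\ell}$. Suppose that $\xi>0$ is independent of $X$ and $E\xi=E\xi^{-1}=1+\rho_0/2$, where $0\le\rho_0<\rho$. On every total variation neighbourhood of $Q$ in $\mathcal P(B,\rho)$, the minimax excess risk is at least*
$$
\frac{(\rho-\rho_0)^2}{4+2\rho_0}.
$$
*Both lower bounds persist if the design is known and the errors are independent of $X$.*

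Attaining the minimax constant does not require giving up consistency at fixed distributions. Write
$$
r_n=n^{-2/5}+p\,n^{-3/5}\log n,\qquad V=\varepsilon+\varepsilon^{-1}.
$$

**Theorem 2.2.** *Take $\gamma=\delta=n^{-2/5}/3$ and $n\ge2$. For every $\rho>0$ and $P\in\mathcal P(B,\rho)$,*
$$
E\,\mathcal E(\hat h)\le\rho^2/4+C\lambda r_n,
$$
$$
E\int|\hat h-f|\,d\mu\le C\lambda r_n+C\,E\{V\min(1,n^{-2/5}V)\}.
$$
*In particular, $E\,\mathcal E(\hat h)\to0$ for each fixed $P$. If $EV^2<\infty$, the $L_1$ error is $O(n^{-2/5})$.*

The rate $n^{-2/5}$ is the optimal one for twice differentiable functions of one variable [17]. It is obtained here without centring $\log\varepsilon$ and without any condition on the density of the index.

The function $\hat h$ is generally not of single index form, and this cannot be avoided. Let $\mathcal R_n^{\rm si}$ be the minimax risk over estimators $\hat g(x^\top\hat\beta)$ with an arbitrary measurable link $\hat g$. By an *LPRE minimizer* we mean any estimator in $\mathcal F_B$ that minimizes
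$$
n^{-1}\sum_{i=1}^n\{Y_ie^{-h(X_i)}+Y_i^{-1}e^{h(X_i)}-2\}
$$
over $h\in\mathcal F_B$ to within $1/n$. Put
$$
S(\rho)=\frac{(\rho+\rho^2/4)^2}{2+\rho}=2\lambda\sinh^2\ell=(1+\cosh\ell)\,\frac{\rho^2}{4}.
$$

**Theorem 2.3.** *(i) For every $B$ and $n\ge4$, $\mathcal R_n^{\rm si}\le S(\rho)+C\lambda r_n$.*

*For each $\eta>0$ there is $B_0=B_0(\rho,\eta)$ such that the following hold for $B\ge B_0$.*

*(ii) $\mathcal R_n^{\rm si}\ge S(\rho)-\eta$ for every $n$.*

*(iii) Every sequence of LPRE minimizers $\hat f$ satisfies*
$$
\liminf_{n\to\infty}\sup_{P\in\mathcal P(B,\rho)}E_P\,\mathcal E(\hat f)\ge2S(\rho)-\eta .
$$
*Each lower bound uses one design with a bounded density, which does not depend on $n$.*

The two-stage estimator of [3] is covered by (ii). For large $\rho$, $S(\rho)\sim\rho^3/16$, so the restriction to single index predictors turns a quadratic loss into a cubic one.

For the index, fix a design $\mu$ with support $A$, a number $b\in(0,B]$ and a coordinate $r$. Let $\mathcal P_{\mu,b}$ consist of the members of $\mathcal P(B,\rho)$ with design $\mu$, $g'\ge b$ on $[-1,1]$ and $\beta_r>0$. The index is identified in this class by (A.7) below.

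**Theorem 2.4.** *If $\ell\le b/\sqrt2$, then*
$$
\lim_{n\to\infty}\ \inf_{\hat\beta\in\mathbb R^p}\ \sup_{P\in\mathcal P_{\mu,b}}E_P\|\hat\beta-\beta\|^2
=\frac{2(p-1)}{p}\cdot\frac{\log^2(1+\rho/2)}{b^2}.
$$
*The right side is a lower bound for every $n$.*

**Remark.** These lower bounds concern uniform guarantees, so they do not contradict limit theorems at a fixed distribution. They show that logarithmic centring is essential for uniformity. Indeed, M2 implies $E(\log^2\varepsilon\mid X)\le\rho$. If also $E(\log\varepsilon\mid X)=0$, Chebyshev's inequality shows that least squares for $\log Y$ over $\mathcal F^\delta$, with $\delta\to0$ slowly, has uniformly vanishing excess risk.

## 3. Numerical illustration

Table 1 evaluates the constants at the values of $\rho$ given by the three error laws simulated in [3]. These have $\lambda=K_1(2)/K_0(2)$, $e^{1/2}$ and $\sinh(2)/2$, where $K_j$ is the modified Bessel function of the second kind. The entries are worst cases over classes with the same $\rho$, computed from the formulas. They are not risks under these laws.

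**Table 1.** Limiting constants. The single index and LPRE columns are for $B\to\infty$.

| Law determining $\rho$ | $\rho$ | All predictors | Single index predictors | LPRE, lower bound | Index, $p=3$, $b=1$ |
|---|---|---|---|---|---|
| Density $\propto x^{-1}e^{-x-1/x}$ | 0.456 | 0.052 | 0.105 | 0.210 | 0.056 |
| $\log\varepsilon\sim N(0,1)$ | 1.297 | 0.421 | 0.895 | 1.791 | 0.333 |
| $\log\varepsilon\sim U(-2,2)$ | 1.627 | 0.662 | 1.444 | 2.888 | 0.472 |

In the last two rows, the worst-case excess risk of the LPRE minimizer exceeds the entire mean error $\rho$ of the true predictor.

## 4. Conclusion

Under M1 and M2 alone, the conclusions of [3] cannot hold uniformly for any estimator. We have found the exact limits that replace them, for unrestricted prediction, for single index prediction as $B\to\infty$, and for the index under a slope condition. We do not claim that the remainder terms are sharp, or that $2S(\rho)$ is the exact worst case of the LPRE minimizer. Our estimator uses a large net, and an efficient version remains to be found.

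## Appendix

The first lemma shows that the same data can be explained by every function in a band.

**Lemma A.1.** *Let $Q$ be the law of $(X,e^{c(X)}\xi)$, where $X\sim\mu$, $c$ is measurable, and $\xi>0$ is independent of $X$ with $E\xi=E\xi^{-1}=\lambda_0\le\lambda$. Suppose that $f\in\mathcal F_B$ and $|f-c|\le\log(\lambda/\lambda_0)$ $\mu$-almost surely. For each $\kappa\in(0,1)$ there is a law*
$$
P=(1-\kappa)Q+\kappa Q'\in\mathcal P(B,\rho)
$$
*with design $\mu$, regression function $f$ and $w\equiv\lambda$. If $f-c$ is constant, its error is independent of $X$.*

*Proof.* Put
$$
\alpha_\pm(x)=\kappa^{-1}\big[\lambda-(1-\kappa)\lambda_0e^{\pm\{c(x)-f(x)\}}\big].
$$
Both numbers are at least $\lambda$, so we may choose $z(x)$ with $\cosh z=(\alpha_+\alpha_-)^{1/2}$. Under $Q'$, let $X\sim\mu$ and let $Ye^{-f(X)}$ take the two values $(\alpha_+/\alpha_-)^{1/2}e^{\pm z}$ with equal probabilities. Its conditional mean is $\alpha_+$, and that of its reciprocal is $\alpha_-$. Under $P$, both conditional means therefore equal $\lambda$. The last assertion follows from the construction. ∎

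Every nonnegative function $\Lambda$ of the sample satisfies $E_P\Lambda\ge(1-\kappa)^nE_Q\Lambda$. Suppose that $f_1,\dots,f_K$ satisfy the lemma for the same $Q$. Letting $\kappa\downarrow0$ gives, for every $n$ and every estimator,
$$
\sup_PE_P\,\mathcal E(\tilde h)\ge2\lambda\,E_Q\Big[\frac1K\sum_{j=1}^K\int\cosh(\tilde h-f_j)\,d\mu-1\Big]. \tag{A.1}
$$
The same argument applies to the loss $\|\hat\beta-\beta\|^2$.

**Lemma A.2.** *Let $0<\gamma\le1/3$, $u>0$, $v=u+u^{-1}$ and $|s|\le1$. Then $\psi(1/u)=-\psi(u)$, $\gamma|\psi(u)|\le1/2$, and*
$$
\{1+\gamma\psi(u)\}^{-1}\le1-\gamma+\gamma/u, \tag{A.2}
$$
$$
\gamma^{-1}\log\{1+\gamma s\psi(u)\}\ge s(u-u^{-1})/2-v\min(1,\gamma v). \tag{A.3}
$$

*Proof.* The first two claims follow from the definition, since its denominator is at least $2\gamma v$. With $q=1-1/u$, inequality (A.2) is equivalent to $\psi(u)(1-\gamma q)\ge q$. Direct calculation gives
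$$
\psi(u)(1-\gamma q)-q=\frac{(u-1)^2\{(1-3\gamma)u+\gamma\}}{u\{2u+2\gamma(u-1)^2\}}\ge0 .
$$
For (A.3), use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Each of $|\psi(u)-(u-u^{-1})/2|$ and $\gamma\psi(u)^2$ is at most $(v/2)\min(1,\gamma v)$. ∎

**Lemma A.3.** *For every $P\in\mathcal P(B,\rho)$, the estimator of Section 2.1 satisfies*
$$
E\int(|\hat h-f|-\ell)_+\,d\mu\le C\Big(\delta+\frac{H}{\gamma n}\Big), \tag{A.4}
$$
$$
E\int|\hat h-f|\,d\mu\le C\Big(\lambda\delta+\frac{H}{\gamma n}+E\{V\min(1,\gamma V)\}\Big). \tag{A.5}
$$

*Proof.* Let $G_{t,k}=\log\{\pi_{t+1}(k)/\pi_t(k)\}$, which is bounded. Since $\pi_{n+1}(k)\le1$,
$$
\sum_{t=1}^nE\,G_{t,k}\le\log N\le CH\qquad\text{for every }k. \tag{A.6}
$$
Write $E_t$ for expectation given $X_t$ and the earlier observations. Abbreviate $m=m_t(X_t)$, $s=s_{t,k}(X_t)$ and $u=Y_te^{-m}$, and evaluate other functions at $X_t$. Note that $|m|\le3B+1$.

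Inequality (A.4) is trivial if $\ell\ge2B$. Otherwise choose $k$ with $\|f_k-f\|_\infty\le\delta$ and $\ell+\delta\le a_k\le\ell+2\delta$. Writing $I_k=[L,U]$, we obtain from M2 that
$$
E_tY_t^{-1}\le e^{-L},\qquad E_tY_t\le e^{U}.
$$
Let $d$ be the distance from $m$ to $I_k$, so that $d\le4B+1$. By Step 2, $s>0$ implies $m\le L$, $s<0$ implies $m\ge U$, and $d>0$ implies $|s|=1$.

If $s>0$, convexity of $s\mapsto(1+\gamma s\psi)^{-1}$ and (A.2) give
$$
E_te^{-G_{t,k}}\le1-s+s(1-\gamma+\gamma e^{m-L})=1-\gamma(1-e^{-d}).
$$
If $s<0$, the same bound follows on replacing $u$ by $1/u$. If $s=0$, both sides equal one. By Jensen's inequality,
$$
E_tG_{t,k}\ge\gamma(1-e^{-d})\ge\frac{\gamma d}{4B+2}.
$$
Also $(|m-f|-\ell)_+\le d+3\delta$. As $X_t$ is independent of the past, (A.6) yields
$$
\frac1n\sum_{t=1}^nE\int(|m_t-f|-\ell)_+\,d\mu\le3\delta+\frac{CH}{\gamma n}.
$$
The integrand is convex in $m_t$, and truncation to $[-B,B]$ cannot increase the distance to $f$. This proves (A.4).

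For (A.5), choose $k$ with $\|f_k-f\|_\infty\le\delta$ and $a_k=0$. We have $E_t(u-u^{-1})/2=w\sinh(f-m)$, and $s=\operatorname{sign}(f-m)$ whenever $|f-m|>\delta$. Since $1\le w\le\lambda$, in all cases
$$
s\,w\sinh(f-m)\ge|f-m|-3\lambda\delta .
$$
Moreover, $u+u^{-1}\le e^{4B+1}(\varepsilon_t+\varepsilon_t^{-1})$. Thus (A.3) gives
$$
\gamma^{-1}E\,G_{t,k}\ge E\int|m_t-f|\,d\mu-3\lambda\delta-C\,E\{V\min(1,\gamma V)\}.
$$
Sum over $t$ and use (A.6), convexity and truncation as before. ∎

We next construct the design for Theorem 2.3. Fix $a\in(0,\ell]$ and $M\ge\max(8\ell,2)$. Let $T$ be uniform on $\{t:1-1/M\le|t|\le1\}$. Given $T$, let the first two coordinates $(X_{(1)},X_{(2)})$ be uniform on the circle of radius $R$, where
$$
R^2=\tfrac12+2aT/M .
$$
If $p>2$, let the vector of remaining coordinates be independent of these and uniform on the ball of radius $1/2$. Then $X\in A$, its density is bounded, and $T$ is a function of $X$. Put
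$$
f_1(x)=Mx_{(1)}^2,\qquad f_2(x)=M\big(\tfrac12-x_{(2)}^2\big),\qquad c=(f_1+f_2)/2 .
$$
Both $f_1$ and $f_2$ belong to $\mathcal F_{2M}$. On the support of the design, $f_1=c+aT$ and $f_2=c-aT$.

For a direction $\beta$, let $\varphi$ be the polar angle of $(\beta_1,\beta_2)$, chosen arbitrarily if this vector is zero. With $R_\pm^2=\frac12\pm2a/M$, define
$$
J_M(\varphi)=\frac1\pi\int_{-R_-}^{R_-}\frac{\cosh\big\{Mz\sqrt{R_-^2-z^2}\,\sin2\varphi\big\}}{\sqrt{R_+^2-z^2}}\,dz .
$$

**Lemma A.4.** *For every direction $\beta$, measurable $\tilde g$ and real $\alpha$,*
$$
E\cosh\{\tilde g(X^\top\beta)-c(X)-\alpha T\}\ge J_M(\varphi)\cosh\{(1-1/M)(\alpha-a\cos2\varphi)\}.
$$
*As $M\to\infty$, we have $\inf_\varphi J_M(\varphi)\ge1-o(1)$, and $J_M(\varphi)\to\infty$ uniformly on $\{|\sin2\varphi|\ge M^{-1/2}\}$.*

*Proof.* Condition on the last $p-2$ coordinates, and put
$$
Z=X_{(1)}\cos\varphi+X_{(2)}\sin\varphi,\qquad W=-X_{(1)}\sin\varphi+X_{(2)}\cos\varphi .
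$$
Then $\tilde g(X^\top\beta)$ is a function of $Z$. We have
$$
X_{(1)}^2-X_{(2)}^2=(Z^2-W^2)\cos2\varphi-2ZW\sin2\varphi,\qquad W^2=R^2-Z^2 .
$$
Hence, for some function $u$ and with $\alpha'=\alpha-a\cos2\varphi$,
$$
\tilde g(X^\top\beta)-c(X)-\alpha T=u(Z)-\alpha'T+MZW\sin2\varphi .
$$
Given $(Z,T)$, the sign of $W$ is symmetric. The expectation therefore equals
$$
E\big[\cosh\{u(Z)-\alpha'T\}\cosh(MZW\sin2\varphi)\big].
$$
Given $T$, the density of $Z$ is $\pi^{-1}(R^2-z^2)^{-1/2}$. On $|z|<R_-$ it is at least $\pi^{-1}(R_+^2-z^2)^{-1/2}$, and there $|W|\ge(R_-^2-z^2)^{1/2}$. These two bounds do not involve $T$. For each fixed $z$, symmetry of $T$ gives
$$
E\cosh\{u(z)-\alpha'T\}=\cosh u(z)\,E\cosh(\alpha'T)\ge\cosh\{(1-1/M)\alpha'\}.
$$
This proves the inequality.

Finally, $J_M(\varphi)\ge(2/\pi)\arcsin(R_-/R_+)\to1$. If $|\sin2\varphi|\ge M^{-1/2}$, restricting the integral to $[1/8,1/4]$ gives $J_M(\varphi)\ge(8\pi)^{-1}\cosh(\sqrt M/20)$. ∎

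**Proof of Theorem 2.1.** For (ii), put $\lambda_0=1+\rho_0/2$ and $a=\log(\lambda/\lambda_0)$. Apply Lemma A.1 with $c=f_0$ to the two functions $f_0\pm a\in\mathcal F_B$. The resulting laws have independent errors and are within $\kappa$ of $Q$ in total variation. Since
$$
\tfrac12\{\cosh(z-a)+\cosh(z+a)\}=\cosh z\cosh a\ge\cosh a,
$$
(A.1) gives the lower bound
$$
2\lambda(\cosh a-1)=\frac{(\lambda-\lambda_0)^2}{\lambda_0}=\frac{(\rho-\rho_0)^2}{4+2\rho_0}.
$$
Taking $f_0=0$ and $\xi=1$ gives the lower bound in (i).

For $|z|\le2B$, we have $\cosh z\le\cosh\ell+C(|z|-\ell)_+$. Also $2\lambda(\cosh\ell-1)=\rho^2/4$. By (2.1),
$$
\mathcal E(\hat h)\le\rho^2/4+C\lambda\int(|\hat h-f|-\ell)_+\,d\mu .
$$
Apply (A.4) with $\gamma=1/3$ and $\delta=n^{-2/3}/3$. ∎

**Proof of Theorem 2.2.** With the stated tuning, $\delta+H/(\gamma n)\le Cr_n$. The first bound follows from the last display and (A.4), and the second is (A.5). Since $EV\le2\lambda$, dominated convergence gives $E\{V\min(1,n^{-2/5}V)\}\to0$. This term is at most $n^{-2/5}EV^2$ when $EV^2<\infty$. Finally, $\mathcal E(\hat h)\le C\lambda\int|\hat h-f|\,d\mu$. ∎

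**Proof of Theorem 2.3.** (i) Compute the estimator $\hat h$ of Theorem 2.2 from the first $\lfloor n/2\rfloor$ observations, and let $\mathcal F^\delta$ be its net. Let $\nu$ be the empirical law of the remaining covariates. For $u,v\in\mathcal F^\delta$, set
$$
D(u,v)=\int\{\cosh(u-v)-\cosh^2(v-\hat h)\}\,d\nu .
$$
Independent, identically distributed, bounded variables $Z,Z'$ satisfy
$$
E\cosh(Z-Z')=(E\cosh Z)^2-(E\sinh Z)^2\le E\cosh^2Z .
$$
Applying this at each $x$ gives $\sum_{u,v}q(u)q(v)D(u,v)\le0$ for every probability vector $q$. By von Neumann's minimax theorem, some probability vector $\hat q$ satisfies $\sum_u\hat q(u)D(u,v)\le0$ for all $v$. Take the one of least Euclidean norm, and draw $\tilde f\in\mathcal F^\delta$ from it.

Fix $v\in\mathcal F^\delta$ within $\delta$ of $f$. Hoeffding's inequality and a union bound give
$$
E\max_u\Big|\int\cosh(u-v)\,d(\nu-\mu)\Big|\le C\sqrt{H/n}\le Cr_n .
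$$
Since $\nu$ is independent of $\hat h$,
$$
E\int\cosh(\tilde f-f)\,d\mu\le E\int\cosh^2(v-\hat h)\,d\mu+Cr_n\le\cosh^2\ell+Cr_n .
$$
The last step uses (A.4) and $\cosh^2z\le\cosh^2\ell+C(|z|-\ell)_+$ for $|z|\le2B$. Now (2.1) proves (i).

(ii) Use the design of Lemma A.4 with $a=\ell$, let $B\ge2M$, and let $Y=e^{c(X)}$ under $Q$. Both $f_1$ and $f_2$ satisfy Lemma A.1 with $\xi=1$. For any single index function $h$,
$$
\frac12\sum_{j=1}^2\int\cosh(h-f_j)\,d\mu=E\{\cosh(h-c)\cosh(\ell T)\}.
$$
Apply Lemma A.4 with $\alpha=0$. Either $|\sin2\varphi|\ge M^{-1/2}$ or $|\cos2\varphi|\ge(1-1/M)^{1/2}$. In both cases $E\cosh(h-c)\ge\cosh\ell-o(1)$ as $M\to\infty$, uniformly in $h$. As $|T|\ge1-1/M$, the display is at least $\cosh^2\ell-o(1)$. By (A.1), $\mathcal R_n^{\rm si}\ge2\lambda\sinh^2\ell-o(1)$ for every $n$. Choose $M$ large enough.

(iii) Fix $a\in(\ell/2,\ell)$ and $\zeta\in(2a-\ell,\ell)$, and let $B\ge2M$. Under $Q$, let $Y=e^{c^*(X)}$, where
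$$
c^*=f_1-\ell T=c+(a-\ell)T .
$$
Then $f_1$ satisfies Lemma A.1, while $|f_2-c^*|\le2a-\ell$.

Under $Q$, the LPRE criterion at $h$ is the sample mean of $2\cosh(h-c^*)-2$. The class $\mathcal F_B$ is totally bounded in the supremum norm, so this mean converges uniformly in $h$. Comparing $\hat f$ with $f_2$, we obtain, with $Q$-probability tending to one,
$$
\int\cosh(\hat f-c^*)\,d\mu\le\cosh\zeta .
$$
Let $\hat\varphi$ be the angle of a direction of $\hat f$, and apply Lemma A.4 with $\alpha=a-\ell$. Take $M$ large, depending only on $a$, $\ell$ and $\zeta$. The last inequality then excludes $|\sin2\hat\varphi|\ge M^{-1/2}$. It also excludes $\cos2\hat\varphi\ge(1-1/M)^{1/2}$, for which the lower bound of the lemma is at least $\cosh\ell-o(1)$. Hence $\cos2\hat\varphi\le-(1-1/M)^{1/2}$.

Lemma A.4 with $\alpha=a$ now gives, on the same event,
$$
\int\cosh(\hat f-f_1)\,d\mu\ge\cosh2a-o(1)\qquad(M\to\infty).
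$$
Apply (A.1) with the single function $f_1$. Choosing $a$ close to $\ell$ and then $M$ large proves (iii), since $2\lambda(\cosh2\ell-1)=2S(\rho)$. ∎

**Proof of Theorem 2.4.** *Lower bound.* Put $d=2\ell/b\le\sqrt2$. The $p\times p$ matrix with diagonal entries $1$ and other entries $1-d^2/2$ is positive definite. Hence there are unit vectors $\beta^1,\dots,\beta^p$ at mutual distance $d$. Each has positive inner product with their sum, so after a rotation all have a positive $r$th coordinate.

The functions $f_j(x)=b\,x^\top\beta^j$ differ by at most $2\ell$ on $A$. They satisfy Lemma A.1 with $\xi=1$ and $c=(\max_jf_j+\min_jf_j)/2$. For every $z\in\mathbb R^p$,
$$
\frac1p\sum_j\|z-\beta^j\|^2\ge\frac1{2p^2}\sum_{j,k}\|\beta^j-\beta^k\|^2=\frac{(p-1)d^2}{2p}.
$$
The argument for (A.1) gives the lower bound.

*Upper bound.* Let $f^j(x)=g_j(x^\top\beta^j)$, $j=1,2$, have slopes at least $b$. We claim that
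$$
\|f^1-f^2\|_\infty\ge b\,\|\beta^1-\beta^2\|. \tag{A.7}
$$
For distinct directions, put $s=\|\beta^1-\beta^2\|/2$ and $x=(\beta^1-\beta^2)/(2s)$. Then $x^\top\beta^1=s$ and $x^\top\beta^2=-s$, so
$$
(f^1-f^2)(x)-(f^1-f^2)(-x)=\sum_{j=1}^2\{g_j(s)-g_j(-s)\}\ge4bs .
$$
This proves (A.7).

Take $\hat h$ and $\nu$ as in the proof of Theorem 2.3(i). Choose a finite set of admissible pairs $(g,\beta)$ that approximates every admissible pair to within $r_n$, both in $\beta$ and in the supremum norm of $f$. Retain the pairs whose function $u$ satisfies
$$
\int(|u-\hat h|-\ell)_+\,d\nu\le\sqrt{r_n}.
$$
Let $\hat\beta$ be the point nearest the origin in the convex hull of the retained directions, or zero if there are none. By (A.4) and Markov's inequality, a fixed approximant of the true pair is retained with probability at least $1-C\sqrt{r_n}$.

Fix $\eta>0$ and cover $A$ by finitely many open balls of radius $\eta/(4B)$ centred in $A$. Since $\mu$ has support $A$, there is $c_\eta>0$ such that, with probability tending to one, every ball has $\nu$-mass at least $c_\eta$. On this event, suppose that two retained functions $u,v$ differ by more than $2\ell+2\eta$ somewhere. Their difference is $2B$-Lipschitz, so its absolute value is at least $2\ell+\eta$ on one of the balls. Then
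$$
c_\eta\eta\le\int(|u-v|-2\ell)_+\,d\nu\le2\sqrt{r_n},
$$
which fails for large $n$. By (A.7), the retained directions have diameter at most $d_\eta=(2\ell+2\eta)/b$. Take $\eta$ small enough that $d_\eta^2<2(p+1)/p$.

If $\hat\beta=\sum_{j=1}^Kq_jz_j$ is a convex combination of retained directions, then
$$
1-\|\hat\beta\|^2=\frac12\sum_{j,k}q_jq_k\|z_j-z_k\|^2\le\frac{d_\eta^2}{2}\Big(1-\frac1K\Big).
$$
Carathéodory's theorem allows $K\le p+1$, so $\hat\beta\ne0$. Every retained direction $z$ satisfies $z^\top\hat\beta\ge\|\hat\beta\|^2$, with equality for those of positive weight. The latter thus lie in a hyperplane, and we may take $K\le p$. Consequently, for every retained $z$,
$$
\|z-\hat\beta\|^2\le1-\|\hat\beta\|^2\le\frac{(p-1)d_\eta^2}{2p}.
$$
All the exceptional probabilities tend to zero uniformly on $\mathcal P_{\mu,b}$, and the loss is at most $4$. Let $n\to\infty$ and then $\eta\downarrow0$. ∎
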